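# The Annealed Bound Is Tight, up to Constants, for Learning Curves with Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract**

The annealed bound estimates the probability that learning fails by the expectation of a partition function. When the partition function is summed over the hypotheses, the bound can be arbitrarily weak. We prove that it is tight when the sum may range over auxiliary loss functions, up to a constant factor in the sample size and a small change in the learner's tolerance for training error. The result holds for every countable class of boolean functions and every distribution, realizable or not, at all sufficiently high confidence levels. Nothing is lost in the generalization error, and the constant depends only on the change in tolerance. Some such change is necessary. The auxiliary functions depend on the problem and the sample size, and we prove only their existence.

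The result follows from a theorem on bounded, centered empirical processes: after a constant-factor increase in a sufficiently large sample size, a first moment bound controls the one-sided supremum to within a factor $1+\eta$ of its original expectation.

## 1 Introduction

Haussler, Kearns, Seung and Tishby [7] turned the annealed approximation of statistical mechanics into a rigorous bound on learning curves. They assign each hypothesis an energy, which measures how quickly examples eliminate it, and sum the resulting Boltzmann factors over error shells. The bound can be much better than that of the Vapnik-Chervonenkis (VC) theory. However, it counts similar hypotheses separately, so it can be far too large, and for infinite classes it usually diverges. Their lower bound applies to specially constructed classes. They left the infinite case open, and they doubted whether any theory could be tight for all classes, distributions and targets.

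Later work made shell bounds computable from data [8], described the error of empirical minimization through expected suprema of empirical processes [1], and classified its rates up to distribution-dependent constants [6]. We ask a different question. Is every true learning curve explained by *some* annealed calculation?

The closest results come from probability theory. Talagrand showed that the event that a Gaussian supremum exceeds a constant times its mean is covered by half-spaces of small total probability [16]. Park and Pham proved the analogue for nonnegative empirical processes [13]. The decomposition theorem of Bednorz and Martynek [3, 16] reduces two-sided suprema to that case and to chaining. All of these lose a constant factor in the supremum. Pham's sharp selector theorem [14] avoids this loss for nonnegative sums, but it lowers the sampling density, so it still loses a factor for averages. On the learning side, Vapnik and Chervonenkis gave a qualitative criterion for one-sided convergence [18].

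A constant factor in the supremum is too much to lose here. The relevant supremum is the largest fraction of its error that a bad hypothesis hides from the sample, and learning fails when this fraction reaches 1. Suppose all bad hypotheses err on one set of probability $\epsilon$ and are arbitrary on a very large set of probability $100\epsilon$. Then $O(1/\epsilon)$ examples suffice, but the supremum stays near $0.99$ long afterwards. We need a one-sided theorem with constant $1+\eta$. For the unrealizable case it must also allow functions of both signs.

We prove such a theorem. By duality, if no annealed bound succeeds, then learning fails on a dependent random sample that obeys all the Chernoff bounds of an independent one. We convert this sample into a smaller, truly independent sample that misleads the learner almost as much.

There are two main ideas in the conversion. The first is to choose the new examples by posterior quantiles, which loses no constant factor. The second concerns examples that a hypothesis has memorized. Using replicas, we confine nearly all of them to a small region that can be described with little information.

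Section 2 states the results for learning curves. Section 3 reduces them to a comparison theorem, which is proved in Section 4. Logarithms are natural, and $C,c$ denote positive universal constants that may change from line to line.

## 2 Learning Curves and Annealed Covers

### 2.1 Failure with a tolerance

Let $D$ be a distribution on a space $Z$ of labeled examples, and let $\mathcal F$ be a countable class of measurable boolean functions. For a function $g$ on $Z$, write $D[g]$ for its mean and $S[g]$ for its average on a sample $S$. Unless we say otherwise, samples are drawn independently from $D$.

Fix $h^*\in\mathcal F$, normally the best hypothesis in the class, and put
$$\ell_h(z)=\chi[h\text{ errs on }z]-\chi[h^*\text{ errs on }z],\qquad \Delta(h)=D[\ell_h].$$
Thus $\Delta(h)$ is the excess generalization error, and $S[\ell_h]$ is the excess training error. The *failure event at tolerance* $\theta\in[0,1]$ is
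$$\mathcal B_m(\epsilon,\theta)=\{S\in Z^m:\ \text{some } h\in\mathcal F \text{ has } \Delta(h)>\epsilon \text{ and } S[\ell_h]\le\theta\Delta(h)\}.$$
Outside this event, every hypothesis whose training error is within $\theta\epsilon$ of the minimum has excess error at most $\epsilon$. In the realizable case, with $h^*$ the target, $\mathcal B_m(\epsilon,0)$ is the event that the version space is not contained in the $\epsilon$-ball.

### 2.2 Annealed covers

The *energy* of a measurable function $\phi:Z\to(-\infty,\infty]$ is $u(\phi)=-\log D[e^{-\phi}]$. A countable family $\Phi$ of such functions is an *annealed cover* of an event $\mathcal B\subseteq Z^M$ if its partition function satisfies
$$\sum_{\phi\in\Phi}\exp\Big(-\sum_{i=1}^M\phi(z_i)\Big)\ge1\qquad\text{for all }(z_1,\dots,z_M)\in\mathcal B. \tag{1}$$
The expectation of the left side is $\sum_\phi e^{-Mu(\phi)}$. We define
$$\mathrm{Ann}(\mathcal B)=\inf_\Phi\sum_{\phi\in\Phi}e^{-Mu(\phi)}. \tag{2}$$
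Grouping the terms by energy exhibits (2) as a competition between entropy and energy. The bounds of [7] are obtained by taking $\phi$ to be a positive multiple of $\ell_h$ for each bad $h$. In the realizable case an infinite multiple gives the energy $-\log(1-\Delta(h))$.

The quantity $\mathrm{Ann}$ is monotone, countably subadditive and at most 1. The next lemma compares it crudely with probability. It also shows that a cover can be converted into a plain union bound, in which $\phi$ "survives" when $S[\phi]\le0$.

**Lemma 1** *Let $\mathcal B\subseteq Z^M$ be measurable.*

*(a) $\Pr[\mathcal B]\le\mathrm{Ann}(\mathcal B)\le M^M\Pr[\mathcal B]$.*

*(b) If $\mathrm{Ann}(\mathcal B)<\delta$, then $\mathcal B$ is covered by countably many events $\{S[\phi]\le0\}$ whose probabilities sum to at most $(1+M\log M)\delta$.*

**Proof:** The first inequality is Markov's. For the second, cover $\mathcal B$ by boxes $E_1\times\dots\times E_M$ of total probability arbitrarily close to $\Pr[\mathcal B]$. For one box, take numbers $p_i>D(E_i)$ and set
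$$e^{-\phi}=\Big(\prod_ip_i\Big)^{1/M}\sum_i\chi_{E_i}/p_i.$$
Then $S[\phi]\le0$ on the box, and $e^{-Mu(\phi)}\le M^M\prod_ip_i$. Let $p_i$ decrease to $D(E_i)$.

For (b), take a cover of value less than $\delta$. For each $\phi$, independently draw a Poisson process of levels $\tau\in(0,1]$ at rate $M\log M$, and include the events $\{S[\phi+M^{-1}\log\tau]\le0\}$. Their expected total probability is at most $\delta M\log M$. By (1), each $S\in\mathcal B$ is missed with probability at most $M^{-M}$. Covering the missed set by boxes as above adds less than $\delta$ in expectation. □

### 2.3 The tightness theorem

Our main result reverses the first inequality of Lemma 1.

**Theorem 2** *There is a universal $C$ with the following property. Let $\mathcal F$ be countable and $D$ arbitrary. Let $\epsilon>0$, $0<\eta\le\theta\le1$, $0<\delta\le\eta^2/C$, and $K=C\eta^{-8}$. If $\Pr[\mathcal B_m(\epsilon,\theta)]\le\delta$, then for every $M\ge K(m+\log(1/\delta))$,*
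$$\mathrm{Ann}\big(\mathcal B_M(\epsilon,\theta-\eta)\big)\le\min\{\delta,\ e^{-M\epsilon^2/K}\}.$$

The factor $K$ is independent of $\epsilon$, so the theorem determines rates. There is no assumption on the VC dimension or on the noise. The proof is in Section 3.

### 2.4 The thermodynamic limit

Consider a sequence of problems $(\mathcal F_N,D_N,h_N^*)$ and a scaling function $t(N)\to\infty$. With $m=\lceil\alpha t(N)\rceil$, define the true and the annealed scaled learning curves by
$$\epsilon_\theta(\alpha)=\inf\{\epsilon>0:\ \Pr[\mathcal B_m(\epsilon,\theta)]\to0\},$$
$$\epsilon^*_\theta(\alpha)=\inf\Big\{\epsilon>0:\ \limsup_N\frac{\log\mathrm{Ann}(\mathcal B_m(\epsilon,\theta))}{t(N)}<0\Big\}.$$
Apply Theorem 2 with $\delta=\eta^2/C$. The term $\log(1/\delta)$ is negligible beside $t(N)$, and we obtain the following.

**Corollary 3** *For every sequence of problems with countable classes, every $\alpha>0$, and all $\theta\ge0$, $\eta>0$ with $\theta+\eta\le1$,*
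$$\epsilon_\theta(\alpha)\ \le\ \epsilon^*_\theta(\alpha)\ \le\ \epsilon_{\theta+\eta}\big(\alpha/(2K)\big).$$

Suppose the true curve at some positive tolerance reaches zero at finite $\alpha$, decays exponentially, or obeys a power law bound. Then an annealed bound proves the same behavior, with the same power, at every smaller tolerance. By Lemma 1(b), a plain union bound proves it too.

### 2.5 Analysis of a pairing problem

The change in tolerance cannot be removed. Let inputs be uniform on $\{1,\dots,N\}\times\{0,1\}$, and let the target $h^*$ be identically 0. The other hypotheses are $h_s(i,j)=\chi[j\ne s_i]$ for $s\in\{0,1\}^N$, and each has error $1/2$.

Call $i$ a *conflict* if both $(i,0)$ and $(i,1)$ occur in the sample. Every $h_s$ makes at least one training error for each conflict, and some $h_s$ is consistent if there is no conflict. For $2\le m\le N$, the number of conflicts has mean at least $cm^2/N$. Its variance is at most its mean, by negative association of multinomial counts. Hence $\Pr[\mathcal B_m(1/4,0)]\le CN/m^2$. Also, for small fixed $\eta$ and $m=\lceil C\eta N\rceil$, we have $\Pr[\mathcal B_m(1/4,\eta)]\to0$.

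Now let $M\le N$. Draw $M$ indices without replacement and give them independent uniform bits. This sample always lies in $\mathcal B_M(1/4,0)$. By Maclaurin's inequality, it satisfies $\mathbf E\exp(-\sum_i\phi(z_i))\le e^{-Mu(\phi)}$ for every $\phi$. Averaging (1) gives $\mathrm{Ann}(\mathcal B_M(1/4,0))=1$. This proves:

**Theorem 4** *At tolerance zero, there are realizable problems that are learned to error $1/4$ from $O(\sqrt N)$ examples at any fixed confidence, but for which every annealed bound is vacuous up to $N$ examples. Moreover, any valid factor $K$ in Theorem 2 is at least $c/\eta$ for small $\eta$.*

Gunby, He and Narayanan [5] found a related polynomial gap for expectation thresholds of decreasing properties.

## 3 General Loss Functions

### 3.1 The theorem for empirical processes

Boolean functions play no special role in the following statement.

**Theorem 5** *Let $\mathcal G$ be a countable class of functions with $D[g]=0$, $|g|\le b$ and $D[g^2]\le\sigma^2$. Suppose that $w>0$ and that $\mathbf E\sup_gS[g]\le w$ for samples of size $m$. Put $a=\max\{b,\sigma^2/w\}$. Let $0<\eta\le1$ and $K_0=C\eta^{-6}$. Then for every $M\ge K_0\max\{m,a/w\}$,*
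$$\mathrm{Ann}\Big(\Big\{S\in Z^M:\ \sup_gS[g]\ge(1+\eta)w\Big\}\Big)\le\exp\Big(-\frac{Mw}{K_0a}\Big).$$

For any bounded loss, the theorem can be applied to the functions $g_h=1-\ell_h/\Delta(h)$ with $\Delta(h)>\epsilon$. For boolean loss, the success of learning itself controls $b$ and $\sigma$.

**Proof of Theorem 2:** We may assume that some $h$ has $\Delta=\Delta(h)>\epsilon$. Consider such an $h$ with $\Delta\le1/2$, and let $p_1=\Pr[\ell_h=1]\ge D[\ell_h^2]/2$. Remove mass $\Delta$ from the value 1 in the law of $\ell_h$, and renormalize. The new law is symmetric, and its likelihood ratio has second moment
$$\frac{1-2\Delta+\Delta^2/p_1}{(1-\Delta)^2}\le1+\frac{8\Delta^2}{D[\ell_h^2]}.$$
The event $S[\ell_h]\le0$ has probability at least $1/2$ under the new law and at most $\delta$ under the old one. Cauchy-Schwarz gives $1/4\le\delta\exp(8m\Delta^2/D[\ell_h^2])$.

We may assume $\delta\le1/16$. Including the case $\Delta>1/2$, every bad $h$ therefore satisfies
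$$\frac{D[\ell_h^2]}{\Delta(h)^2}\le\sigma^2:=\min\Big\{4+\frac{16m}{\log(1/\delta)},\ \frac1{\epsilon^2}\Big\}\le10m.$$
Since $D[\ell_h^2]\ge\Delta(h)$, we get $D[g_h^2]\le\sigma^2$ and $|g_h|\le b:=2\sigma^2$.

Let $\Xi=\sup_hS[g_h]$ for samples of size $m$, so that $\Pr[\Xi>1-\theta]\le\delta$. The variance inequality for suprema [4, Chapter 11] gives
$$\mathrm{Var}\,\Xi\le(\sigma^2+2b\,\mathbf E\Xi)/m\le10+40\,\mathbf E\Xi.$$
If $x=\mathbf E\Xi-(1-\theta)$ is positive, then
$$x\le\mathbf E\big[(\Xi-1+\theta)\chi[\Xi>1-\theta]\big]\le\delta x+\sqrt{\delta(50+40x)}.$$
Thus $x\le C\sqrt\delta\le\eta/3$.

Apply Theorem 5 with $w=1-\theta+\eta/3$ and with $\eta/3$ in place of $\eta$. Its event contains $\mathcal B_M(\epsilon,\theta-\eta)$, and $a/w\le9\sigma^2/\eta^2\le90m/\eta^2$. Taking $K=144K_0/\eta^2$, the bound is at most $\exp(-16M/(K\sigma^2))$. The two terms in the definition of $\sigma^2$ give the two bounds claimed. □

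### 3.2 Quiet samples

Call a random sample $(z_1,\dots,z_M)$, possibly dependent, *$\kappa$-quiet* if
$$\mathbf E\exp\Big(\sum_i\lambda(z_i)\Big)\le e^\kappa D[e^\lambda]^M\qquad\text{for all }\lambda:Z\to\mathbb R.$$
The dual form of Theorem 5 is an analogue for samples of the subgaussian comparison theorem [16, 17].

**Theorem 6** *In the setting of Theorem 5, let $Z$ and $\mathcal G$ be finite, and let $D$ have full support. Let $\Lambda\ge C$ be an integer, and put $n=M/\Lambda^5$ and $\kappa=nw/a$. Suppose $n\ge\Lambda m$ and $\kappa\ge1$. Then every $\kappa$-quiet sample $S$ of size $M$ satisfies*
$$\mathbf E\max_gS[g]\le(1+C/\Lambda)w.$$

**Proof of Theorem 5:** The event in question is contained in $\{\sup_gS[g]>(1+3\eta/4)w\}$, which is an increasing union of the corresponding events for finite subclasses. By subadditivity and Lemma 1(a), it suffices to treat a finite subclass.

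Partition $Z$ into finitely many sets on which each $g$ varies by at most $\eta w/4$, and replace each $g$ by its conditional expectation. By Jensen's inequality this preserves the hypotheses. Sets of probability zero may be discarded by Lemma 1(a). It remains to bound $\mathrm{Ann}(\mathcal B)$ for finite $Z$ and $\mathcal B=\{\max_gS[g]\ge(1+\eta/2)w\}$.

Take $\Lambda=\lceil C/\eta\rceil$ and $K_0\ge\Lambda^6$. For a distribution $\nu$ on $Z$, let $L_\nu(S)=\prod_i\nu(z_i)/D(z_i)$. By the minimax theorem, one of the following holds.

- Some finite mixture of the $L_\nu$ is at least $e^\kappa$ throughout $\mathcal B$.
- Some distribution on $\mathcal B$ has $\mathbf EL_\nu\le e^\kappa$ for all $\nu$.

The second alternative is a $\kappa$-quiet sample in $\mathcal B$, which Theorem 6 excludes. In the first, divide the mixture by $e^\kappa$ and write each term as $\exp(-\sum_i\phi(z_i))$. This is an annealed cover of value $e^{-\kappa}$. □

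## 4 Proof of the Comparison Theorem

We now prove Theorem 6. We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy.

### 4.1 Relating samples to random sets

Split each point of $Z$ into $L$ *cells*, forming $V=Z\times\{1,\dots,L\}$, and fix an order on $V$. For $v=(z,l)$ put
$$Q_v=MD(z)/L,\qquad p=\Lambda^{-5},\qquad q_v=pQ_v.$$
Choose $L\ge M^2$ so large that $Q_v\le1/6$ and $Mq_v\log(1/Q_v)\le1$ for all $v$. We regard functions on $Z$ as functions on $V$, identify sets with their indicators, and write $q(A)=\sum_{v\in A}q_v$.

Give the examples of the quiet sample distinct, uniformly random second coordinates. They form a set $X\subseteq V$ of size $M$. Independent coordinates would be distinct with probability at least $1/2$, so
$$\mathbf Ee^{\langle X,\lambda\rangle}\le\exp\big(2\kappa+\langle Q,e^\lambda-1\rangle\big)\qquad\text{for all }\lambda\in\mathbb R^V. \tag{3}$$
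Taking $\lambda_v=\log(1/Q_v)$ on a set $J$, and 0 elsewhere, gives
$$\Pr[J\subseteq X]\le e^{2\kappa}\prod_{v\in J}(eQ_v). \tag{4}$$

A *null sample* is a random set $\xi$ that contains each cell $v$ independently with probability $q_v$. Put
$$W=\mathbf E\max_g\langle\xi,g\rangle,\qquad W_0=nw=a\kappa.$$
For $k$ independent examples, let $E_k=\mathbf E\max_g\sum_{i\le k}g(z_i)$. By Jensen's inequality, $E_k$ is nondecreasing and $E_k/k$ is nonincreasing, so $E_k\le(k+m)w$. A Bernoulli variable is dominated in convex order by a Poisson variable of the same mean, and $q(V)=n$. Therefore
$$W\le(n+m)w\le(1+1/\Lambda)W_0. \tag{5}$$

Let $f\in\mathcal G$ be a function of $X$ that maximizes $\langle X,f\rangle$. Since $\langle q,f\rangle=0$ and $\langle pX,f\rangle=nS[f]$, it suffices to prove
$$\mathbf E\langle pX-q,f\rangle\le W+CW_0/\Lambda. \tag{6}$$
We will repeatedly use the fact that $\mathbf E\langle\xi,f\rangle\le W$ for *every* coupling of $f$ with a null sample.

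### 4.2 Decomposition into scales

Let $a_j=2^{-j}a$. For a nonnegative sequence, put $\|s_j\|=\sum_{j\ge0}a_js_j$, and call the sequence *affordable* if this is at most $CW_0$. Taking partial sums, or replacing $s_j$ by $s_{j+1}$, at most doubles the norm. The constant sequences $\kappa$ and 1 are affordable.

Our one deep ingredient is the following consequence of the Bernoulli theorem of Bednorz and Latała [2]. It is contained in Theorem 2.1 of Liu and Zadik [11], and the Appendix derives it from [2].

**Lemma 7** *Let $Y$ be a finitely supported random vector, and let $\mathbf E'$ average over an independent copy $Y'$. Let $B(Y)$ be the supremum of $\mathbf E\langle\mathbf s,Y\rangle$ over couplings with a uniform sign vector $\mathbf s$. Then*
$$\int_0^\infty-\mathbf E\log\mathbf E'\exp\Big(-\sum_i\min\{1,(Y_i-Y_i')^2/t^2\}\Big)\,dt\le C\,B(Y).$$

Put $d_t(g,g')=\sum_vq_v\min\{1,(g(v)-g'(v))^2/t^2\}$. The averaging step in the next proof follows [3].

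**Lemma 8** *There are random vectors $f_0=0,f_1,f_2,\dots$, each determined by $f$, such that $\psi_j=H(f_j)+\mathbf E\,d_{a_j}(f,f_j)$ is affordable.*

**Proof:** Let $N$ contain each cell independently with probability $2q_v$, independently of $f$. Given $N$, couple $f$ with uniform signs on $N$. The cells with positive sign form a null sample. Since $\mathbf E\langle N,f\rangle=0$, optimizing the coupling gives $\mathbf E_NB(f|_N)\le2W$.

Apply Lemma 7 for each $N$, and move $\mathbf E_N$ inside the logarithm by Jensen's inequality. For $0\le x\le1$ we have $\mathbf Ee^{-xN_v}\le e^{-xq_v}$. Thus the nonincreasing function
$$\Psi(t)=-\mathbf E\log\mathbf E'e^{-d_t(f,f')}$$
has integral at most $CW$, and $\Psi(a_j)$ is affordable.

Fix $t=a_j$ with $j\ge1$. Draw independent copies $f^{(1)},f^{(2)},\dots$ of $f$, accept the $i$th with probability $e^{-d_t(f,f^{(i)})}$, and let $k$ be the first index accepted. Given $f$, both $\log k$ and $d_t(f,f^{(k)})$ have mean at most $-\log\mathbf E'e^{-d_t(f,f')}$. The first bound follows from Jensen's inequality, and the second from the nonnegativity of relative entropy.

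Hence some fixed list satisfies $\mathbf E\min_k[\log k+d_t(f,f^{(k)})]\le2\Psi(t)$. Let $f_j$ be the minimizing entry. Since $H(k)\le2\mathbf E\log k+1$, we get $\psi_j\le4\Psi(a_j)+1$. Finally, $\psi_0\le n\sigma^2/a^2\le\kappa$. □

The following definitions apply at each cell. Let $x_j$ be $f_{j+1}-f_j$ clipped to $[-a_{j+1},a_{j+1}]$, and let $e_j=\sum_{i<j}x_i$. The intervals $[e_j-a_j,e_j+a_j]$ are nested. Let $F_j$ be the projection of $f$ onto the $j$th interval, and let $y_j=F_j-F_{j+1}$. Since $F_0=f$,
$$f=\sum_{j\ge0}(x_j+y_j),\qquad |x_j|\le a_j,\quad|y_j|\le a_j. \tag{7}$$
Write $U_j=(f_1,\dots,f_{j+1})$. We need two facts:
$$H(U_j),\quad \mathbf E\langle q,x_j^2\rangle/a_j^2\quad\text{and}\quad\mathbf E\,q(\{y_j\ne0\})\quad\text{are affordable;} \tag{8}$$
$$y_j>0\quad\text{implies}\quad x_{j+1}\ge a_{j+1}/4\ \text{ or }\ y_{j+1}\ge a_{j+1}/4. \tag{9}$$

The first two sequences in (8) are at most $\sum_{i\le j+1}\psi_i$ and $2(\psi_j+\psi_{j+1})$. For the third, suppose that at some cell $|f-f_i|\le a_i/4$ for all $i\le j+1$. Then no clipping has occurred, so $e_{j+1}=f_{j+1}$ and $y_j=0$. The third sequence is therefore at most $16\sum_{i\le j+1}\psi_i$.

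For (9), if $y_j>0$ then $F_{j+1}=e_{j+1}+a_{j+1}$, while $F_{j+2}\le e_{j+2}+a_{j+2}$. Hence $x_{j+1}+y_{j+1}\ge a_{j+1}/2$.

### 4.3 Merging the scales

We may use a separate null sample at each scale without loss. This is a one-sided form of Talagrand's chopping maps [16].

**Lemma 9** *Suppose each $\xi^j$ is a null sample independent of $\mathcal K_j=(U_j,\xi^0,\dots,\xi^{j-1})$. Then*
$$\sum_j\mathbf E\langle\xi^j-q,y_j\rangle\le W\qquad\text{and}\qquad\sum_j\mathbf E\langle\xi^j-q,(y_j)_+\rangle\le W.$$

**Proof:** Fix $k$. By backward induction we construct null samples $\zeta^j$, independent of $\mathcal K_j$, such that
$$\mathbf E\langle\zeta^j-q,F_j\rangle\ge\sum_{i=j}^k\mathbf E\langle\xi^i-q,y_i\rangle.$$
Start with $\zeta^{k+1}$ independent of everything. Once $\zeta^{j+1}$ is constructed, the three objects $\mathcal K_j$, $\xi^j$ and $\zeta^{j+1}$ are independent. We replace the pairs $(\xi^j_v,\zeta^{j+1}_v)$ by single bits, one cell at a time.

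At $v$, condition on $\mathcal K_j$ and on the current bits at all other cells. Let $\zeta_v^j$ indicate that $f(v)$ lies in the top fraction $q_v$ of its conditional distribution, with ties broken at random. This bit is independent of the conditioning, so joint independence is preserved. Among all $[0,1]$-valued variables of conditional mean $q_v$, it has the largest covariance with any nondecreasing function of $f(v)$.

Given $\mathcal K_j$, both $y_j(v)$ and $F_{j+1}(v)$ are such functions, and their sum is $F_j(v)$. Therefore
$$\mathbf E(\zeta^j_v-q_v)F_j(v)\ge\mathbf E(\xi^j_v-q_v)y_j(v)+\mathbf E(\zeta_v^{j+1}-q_v)F_{j+1}(v).$$
This completes the induction. Take $j=0$ and let $k\to\infty$.

For the second inequality, split $y_j$ into the nondecreasing functions $(y_j)_+$ and $\min\{y_j,0\}$. The latter has nonnegative covariance with $\zeta^j_v$ and may be dropped. □

### 4.4 The cost of information

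A quiet sample cannot correlate strongly with a function chosen using little information. As in sample compression [9], naming a point of the sample should count as cheap, however small its probability.

Suppose a discrete variable $Y$ determines a set $T$, possibly empty, that is always contained in $X$. We call the members of $T$ *witnesses* and define
$$\mathrm{cost}(Y)=2\kappa+I(X;Y)-\mathbf E\sum_{v\in T}\big(\log(1/Q_v)-3\big).$$

**Lemma 10** *If $\lambda\in[-1,1]^V$ is determined by $Y$, then $\mathbf E\langle X-Q,\lambda\rangle\le\mathrm{cost}(Y)+\mathbf E\langle Q,\lambda^2\rangle$.*

**Proof:** Form $\lambda'$ by adding $\log(1/Q_v)$ to $\lambda_v$ for each $v\in T$. By (3) and the variational formula for relative entropy,
$$\mathbf E\big[\langle X,\lambda'\rangle-\langle Q,e^{\lambda'}-1\rangle\big]\le2\kappa+I(X;Y).$$
Now use $T\subseteq X$ and $\langle Q,e^{\lambda'}-1\rangle\le\langle Q,\lambda+\lambda^2\rangle+3|T|$. □

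### 4.5 Locating the memorized examples

By (8), the support of $y_j$ has small $q$-measure. It may nevertheless contain many points of $X$, since $f$ depends on $X$. Let $A_j$ be the set of $v\in X$ for which $j$ is the first index with $y_j(v)\ge a_j/4$. These sets are disjoint and determined by $X$.

**Lemma 11** *There are random sets $G_j'\subseteq V$ such that*
$$\|\mathbf E\,q(G_j')\|\le CW_0,\qquad\|I(X;G'_j)\|\le C\Lambda^2W_0,\qquad\big\|p\,\mathbf E|A_j\setminus G'_j|\big\|\le CW_0/\Lambda.$$

**Proof:** Put $p'=\Lambda p$ and $\mu_j=p\,\mathbf E|A_j|$.

*Step 1: sets with no bound on information.* Let $B_j$ retain each point of $A_j$ independently with probability $p'$. Let $O_j$ be the union of $B_j$ with a fresh null sample.

At scale $j$, reveal $U_j$ and then reveal $O_j$ cell by cell. Let $\beta_v$ be the probability that $v\in B_j$, given $U_j$, the sets $O_0,\dots,O_{j-1}$, and the earlier cells of $O_j$. The conditional probability that $v\in O_j$ is $\tau_v=q_v+(1-q_v)\beta_v$. Define
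$$G_j=\{v:\beta_v>q_v\},\qquad\gamma_j=\mathbf E\,q(G_j).$$

Retain each $v\in O_j$ with probability $q_v/\tau_v$. The resulting sets $\xi^j$ satisfy the hypothesis of Lemma 9, and
$$\mathbf E|\xi^j\cap B_j|=\mathbf E\sum_v\frac{q_v\beta_v}{\tau_v}\ge\frac12\mathbf E\sum_v\min\{q_v,\beta_v\}=\frac12\big(\gamma_j+p'\,\mathbf E|A_j\setminus G_j|\big).$$
The last equality holds because membership of $v$ in $G_j$ is decided before the coin that puts $v$ in $B_j$ is used. On $B_j$ we have $y_j\ge a_j/4$. Hence Lemma 9 and (8) give
$$\|\gamma_j\|\le CW_0,\qquad\big\|p\,\mathbf E|A_j\setminus G_j|\big\|\le CW_0/\Lambda. \tag{10}$$

*Step 2: replicas.* Fix $j$, and put
$$R_j=\kappa+H(U_j)+\gamma_j+\sum_{i\le j}\mu_i,\qquad r=\Lambda^3.$$
Independently give each point of $X$ at most one mark from $\{1,\dots,2r\}$, each mark having probability $p'$. This is possible because $rp'=1/\Lambda$.

Using the points with mark $s$ and fresh null samples, form a replica $\mathbf O^s$ of $(O_0,\dots,O_j)$. Let $G^s$ be the set that Step 1 computes from $(U_j,\mathbf O^s)$. The replicas are exchangeable given $U_j$.

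We compare them with independent null samples by the second moment calculation used for spread measures [12]. Regard all the replicas together as one subset $O$ of $V\times\{0,\dots,j\}\times\{1,\dots,2r\}$, with planted part $B$. Condition on $U_j=u$, and let $B'$ be an independent copy of $B$. The likelihood ratio of $O$ to the null law is
$$\mathcal L(O)=\mathbf E_{B'}\Big[\chi[B'\subseteq O]\prod_{B'}q_v^{-1}\Big].$$
No cell occurs twice in $B$. Hence (4) gives
$$\mathbf E[\mathcal L(O)\mid B]=\mathbf E_{B'}\prod_{B\cap B'}q_v^{-1}\le\sum_{J\subseteq B}\Pr[J\subseteq B']\prod_Jq_v^{-1}\le\frac{e^{2\kappa}(1+e\Lambda)^{|B|}}{\Pr[U_j=u]}.$$
We have $\mathbf E|B|=2r\Lambda\sum_{i\le j}\mu_i$. Taking logarithms and averaging, the relative entropy of all the replicas from the null law, given $U_j$, is at most $Cr\Lambda^2R_j$.

Let $\mathcal O_s=(U_j,\mathbf O^1,\dots,\mathbf O^s)$. For $s<2r$, let $\mathcal D_s$ be the expected relative entropy of $\mathbf O^{2r}$ from the null law, given $\mathcal O_s$. By convexity $\mathcal D_s$ is nondecreasing. By exchangeability and the chain rule, $\sum_{s=0}^{2r-1}\mathcal D_s$ is the total just bounded. Thus
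$$\mathcal D_r\le C\Lambda^2R_j. \tag{11}$$

*Step 3: a replica that changes little.* We use a pigeonhole argument of the kind in [15]. Let $B^*$ be the set of points of $A_j$ with mark $2r$, and put
$$\beta_v^s=\Pr[v\in B^*\mid\mathcal O_s],\qquad\tau_v^s=q_v+(1-q_v)\beta^s_v.$$
Write $\mathrm{kl}$ for relative entropy between Bernoulli laws. The null law is a product, so $\mathbf E\sum_v\mathrm{kl}(\tau_v^r\|q_v)\le\mathcal D_r$. Since $\tau^s_v$ is a martingale in $s$, some $1\le s<r$ satisfies
$$\mathbf E\sum_v\mathrm{kl}(\tau_v^{s+1}\|\tau^s_v)\le\mathcal D_r/(r-1)\le CR_j/\Lambda.$$
Also $\mathrm{kl}(x\|y)\ge(x-y)^2/(2x+2y)$, and
$$\mathbf E\sum_{v\in G^1}(\tau^s_v+\tau_v^{s+1})\le2(\gamma_j+\Lambda\mu_j)\le2\Lambda R_j.$$
Cauchy-Schwarz now gives
$$\mathbf E\sum_{v\in G^1}|\beta_v^{s+1}-\beta_v^s|\le CR_j. \tag{12}$$

*Step 4: resampling.* Using fresh randomness, draw $G_j'$ from the conditional law of $G^{s+1}$ given $\mathcal O_s$. Then $\mathbf E\,q(G_j')=\gamma_j$. By data processing and (11),
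$$I(X;G_j')\le H(U_j)+I(\mathbf O^1,\dots,\mathbf O^s;\mathbf O^{s+1}\mid U_j)\le H(U_j)+\mathcal D_s\le C\Lambda^2R_j. \tag{13}$$
Given $\mathcal O_s$, the set $G'_j$ is independent of $B^*$ and has the law of $G^{s+1}$. So by (12),
$$\mathbf E|(B^*\cap G^1)\setminus G_j'|=\mathbf E\sum_{v\in G^1\setminus G^{s+1}}\beta_v^s\le\mathbf E|B^*\setminus G^{s+1}|+CR_j.$$

Given $X$ and the construction of any one earlier replica, a point has mark $2r$ with probability at most $2p'$. Therefore $\mathbf E|B^*\setminus G^1|$ and $\mathbf E|B^*\setminus G^{s+1}|$ are each at most $2p'\,\mathbf E|A_j\setminus G_j|$.

In the other direction, condition on $X$, on the construction of the first $s$ replicas, and on $G_j'$. Each point without a mark in $\{1,\dots,s\}$ has mark $2r$ with probability at least $p'$. Hence
$$\mathbf E|B^*\setminus G_j'|\ge p'\big(\mathbf E|A_j\setminus G_j'|-rp'\,\mathbf E|A_j|\big).$$
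Combining these estimates and dividing by $\Lambda$,
$$p\,\mathbf E|A_j\setminus G_j'|\le4p\,\mathbf E|A_j\setminus G_j|+CR_j/\Lambda. \tag{14}$$

*Step 5: $R_j$ is affordable.* Apply Lemma 10 to the indicator of $G'_j$, with no witnesses. By (13),
$$p\,\mathbf E|X\cap G_j'|\le2\gamma_j+Cp\Lambda^2R_j.$$
Together with (10) and (14), this gives $\|\mu_j\|\le CW_0+C\|R_j\|/\Lambda$. By definition, $\|R_j\|\le CW_0+2\|\mu_j\|$. Both norms are finite because $|A_j|\le M$. For $\Lambda\ge C$ it follows that $\|R_j\|\le CW_0$. The lemma now follows from (10), (13) and (14). □

### 4.6 Building the independent sample

Lemma 11 concerns only the laws of the pairs $(X,G'_j)$, so we may take the $G_j'$ conditionally independent given $X$. Put
$$\Gamma_j=G_0'\cup\dots\cup G'_{j+1}\cup\{x_{j+1}\ge a_{j+1}/4\}.$$
By (8) and Lemma 11, $\mathbf E\,q(\Gamma_j)$ is affordable. By (9), every point of $X\setminus\Gamma_j$ with $y_j>0$ lies in $A_i\setminus G_i'$ for some $i\le j+1$. Therefore
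$$\sum_j\mathbf E\sum_{v\notin\Gamma_j}pX_v\,y_j(v)_+\le CW_0/\Lambda. \tag{15}$$

We construct new null samples $\xi^j$, while keeping a transcript that starts empty. At scale $j$, append $U_{j+1}$ and any of $G_0',\dots,G_{j+1}'$ not yet recorded. Then visit the cells in order, appending for each an outcome in $\{0,1,2\}$. A nonzero outcome puts $v$ in $\xi^j$. Outcome 2 also declares $v$ a witness.

Let $\mathcal H$ be the transcript just before $v$, and write $y=y_j(v)$ and $\pi_v=\Pr[y<0\mid\mathcal H]$. Call $v$ *open* if $v\in\Gamma_j$ or $\pi_v>1/2$, and *closed* otherwise. The expected $q$-measure of the open cells is at most
$$\omega_j=\mathbf E\,q(\Gamma_j)+2\,\mathbf E\,q(\{y_j<0\}),$$
which is affordable.

*Closed cells.* Put $c_j(v)=0$. Output 1 with probability $\rho=q_v\chi[y\ge0]/(1-\pi_v)$, and otherwise output 0. Then $\mathbf E[\rho\mid\mathcal H]=q_v$ and $\xi^j_vy\ge0$. Hence
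$$\mathbf E[(pX_v-q_v)y\mid\mathcal H]\le\mathbf E[(\xi_v^j-q_v)y+pX_vy_+\mid\mathcal H]. \tag{16}$$

*Open cells.* Choose a threshold $c_j(v)\in[-a_j,a_j]$ and a number $t\in[0,1]$, both determined by $\mathcal H$, such that
$$\rho=(q_v+pX_v)\big(\chi[y>c_j(v)]+t\,\chi[y=c_j(v)]\big)$$
has conditional mean $q_v$. This is possible because the first factor is at least $q_v$. Output 1 with probability $\min\{\rho,q_v\}$, output 2 with probability $(\rho-q_v)_+$, and otherwise output 0. The probability of outcome 2 is at most $pX_v$, so witnesses do lie in $X$.

Pointwise, $pX_v(y-c_j(v))\le\rho\,(y-c_j(v))$. Taking conditional expectations gives
$$\mathbf E[(pX_v-q_v)y\mid\mathcal H]\le\mathbf E[(\xi^j_v-q_v)y+(pX_v-q_v)c_j(v)\mid\mathcal H]. \tag{17}$$

In both cases $\Pr[v\in\xi^j\mid\mathcal H]=q_v$, so Lemma 9 applies. Summing (16) and (17), and using (7) and (15), we find
$$\mathbf E\langle pX-q,f\rangle\le W+\frac{CW_0}{\Lambda}+\sum_j\mathbf E\langle pX-q,\ x_j+c_j\rangle. \tag{18}$$

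It remains to bound the last sum. The vector $x_j+c_j$ is determined by the transcript $Y_j$ at the end of scale $j$, so we estimate the cost of $Y_j$. Each outcome adds to $I(X;Y_j)$ at most the expected relative entropy of its law, given $(X,\mathcal H)$, from any reference law determined by $\mathcal H$.

At a closed cell, use the Bernoulli law of mean $q_v$. The increment is at most
$$\frac{\mathbf E[(\rho-q_v)^2\mid\mathcal H]}{q_v(1-q_v)}=\frac{q_v\pi_v}{(1-\pi_v)(1-q_v)}\le3q_v\pi_v.$$

At an open cell, use the law $(1-2q_v,q_v,q_v)$. Given $(X,\mathcal H)$, outcomes 1 and 2 have probabilities at most $q_v$ and $p=q_v/Q_v$. The increment is therefore at most
$$3q_v+\Pr[\text{outcome }2\mid\mathcal H]\log(1/Q_v).$$
If $v$ is not already a witness, the logarithm cancels in the definition of cost, and the cost rises by at most $6q_v$. At most $M$ cells are already witnesses. By our choice of $L$, their logarithmic terms total at most 1 at each scale.

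Finally, by conditional independence, recording $G_i'$ adds at most $I(X;G_i')$. Thus
$$\mathrm{cost}(Y_j)\le2\kappa+H(U_{j+1})+\sum_{i\le j+1}I(X;G_i')+C\sum_{i\le j}(1+\omega_i).$$
The right side has norm at most $C\Lambda^2W_0$.

Apply Lemma 10 with $\lambda=(x_j+c_j)/(2\Lambda a_j)$, and multiply by $2\Lambda pa_j$. This gives
$$\mathbf E\langle pX-q,x_j+c_j\rangle\le2\Lambda p\,a_j\,\mathrm{cost}(Y_j)+\frac{a_j}{\Lambda}\Big(\frac{\mathbf E\langle q,x_j^2\rangle}{a_j^2}+\omega_j\Big).$$
The sum over $j$ is at most $C(\Lambda^3p+1/\Lambda)W_0\le CW_0/\Lambda$. With (18) this proves (6), and with (5) it proves Theorem 6. □

## 5 Conclusion

For a learner with some tolerance in training error, the correlations that the annealed approximation ignores cost only a constant factor in the sample size, provided the partition function is summed over suitable functions. This holds for finite and countably infinite classes, with or without noise. At tolerance zero it is false.

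Several questions remain.

- **Finding the covers.** Our covers come from the minimax theorem and depend on $D$ and $M$. We do not know how to construct them efficiently or estimate them from data.
- **The constant.** The best factor in Theorem 2 lies between $c/\eta$ and $C/\eta^8$. Because of this factor, our results do not locate the critical value of $\alpha$ at a phase transition.
- **Unbounded losses.** Theorem 5 assumes bounded functions. Removing this assumption would extend the theory to general distribution learning under the log-loss.

## References

[1] P. L. Bartlett and S. Mendelson. Empirical minimization. *Probab. Theory Related Fields*, 135, 2006.

[2] W. Bednorz and R. Latała. On the boundedness of Bernoulli processes. *Ann. of Math.*, 180, 2014.

[3] W. Bednorz and R. Martynek. The suprema of infinitely divisible processes. *Ann. Probab.*, 50, 2022.

[4] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

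[5] B. Gunby, X. He, and B. Narayanan. Down-set thresholds. *Random Structures Algorithms*, 63, 2023.

[6] S. Hanneke and M. Xu. Universal rates of empirical risk minimization. arXiv:2412.02810.

[7] D. Haussler, M. Kearns, H. S. Seung, and N. Tishby. Rigorous learning curve bounds from statistical mechanics. *Machine Learning*, 25, 1996.

[8] J. Langford and D. McAllester. Computable shell decomposition bounds. *J. Mach. Learn. Res.*, 5, 2004.

[9] N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

[10] J. Liu. Simple and sharp generalization bounds via lifting. arXiv:2508.18682.

[11] J. Liu and I. Zadik. A Bayesian proof of the Bernoulli theorem. arXiv:2608.11031.

[12] E. Mossel, J. Niles-Weed, N. Sun, and I. Zadik. A second moment proof of the spread lemma. Preprint, 2022.

[13] J. Park and H. T. Pham. On a conjecture of Talagrand on selector processes and a consequence on positive empirical processes. *Ann. of Math.*, 199, 2024.

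[14] H. T. Pham. A sharp version of Talagrand's selector process conjecture, with applications to rounding fractional covers and Bernoulli Sudakov minoration. arXiv:2412.03540.

[15] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Proc. SODA*, 2012.

[16] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*, 2nd edition. Springer, 2021.

[17] R. van Handel. On the subgaussian comparison theorem. arXiv:2512.18588.

[18] V. N. Vapnik and A. Y. Chervonenkis. The necessary and sufficient conditions for consistency in the empirical risk minimization method. *Pattern Recognition and Image Analysis*, 1, 1991.

## A Technical Appendix

We derive Lemma 7 from the Bernoulli theorem by Liu's lifting argument [10]. Liu and Zadik [11] attribute a derivation along these lines to van Handel.

Write $\varphi_t(x,x')=\sum_i\min\{1,(x_i-x_i')^2/t^2\}$, and let $\Psi_\nu(t)$ be the integrand of Lemma 7 when $Y$ has law $\nu$.

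### A.1 A bound in terms of the support

For a finite set $T$ of vectors, let $b(T)=\mathbf E\max_{x\in T}\langle\mathbf s,x\rangle$. The Bernoulli theorem [2, Theorem 1.1] and the majorizing measure theorem [16] give decompositions $x=\dot x+\ddot x$ and nested partitions $\mathcal P_k$ of $T$, with $\mathcal P_0=\{T\}$ and $|\mathcal P_k|\le2^{2^k}$, such that
$$\|\dot x\|_1+\sum_{k\ge0}2^{k/2}r_k(x)\le Cb(T)\qquad\text{for all }x\in T.$$
Here $r_k(x)$ is the Euclidean diameter of the second components over the part of $\mathcal P_k$ containing $x$.

Let $\nu$ be any law on $T$. Let $k_t(x)$ be the least $k$ with $r_k(x)\le t2^{k/2}$. The parts at which this rule stops form a partition of $T$. It is trivial for $t\ge r_0$, and otherwise its entropy is at most $2\,\mathbf E2^{k_t}$.

By Jensen's inequality, $\Psi_\nu(t)$ is at most this entropy plus $\mathbf E\varphi_t(x,x')$, where $x'$ is resampled within the part containing $x$. Hence
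$$\Psi_\nu(t)\le C\,\mathbf E\Big[\varphi_t(\dot x,0)+2^{k_t(x)}\chi[t<r_0]+\frac{r_0^2}{t^2}\chi[t\ge r_0]\Big].$$
The first term integrates to $2\|\dot x\|_1$ and the third to $r_0$. If $k_t(x)=k\ge1$, then $t<2^{-(k-1)/2}r_{k-1}(x)$. So the second term integrates to at most $2\sum_k2^{k/2}r_k(x)$. We conclude that
$$\int_0^\infty\Psi_\nu(t)\,dt\le Cb(T). \tag{19}$$

### A.2 Passing to a prescribed law

Let $\nu$ be the law of $Y$. Let $T_N$ be the set of concatenations of $N$ points of its support whose empirical law is within $N^{-1/3}$ of $\nu$ in total variation. Let $\nu_N$ be $\nu^N$ conditioned on $T_N$.

We have $\nu^N(T_N)\to1$ and $\nu_N\le\nu^N/\nu^N(T_N)$. Since $\varphi_t$ is additive over blocks, $\liminf_N\Psi_{\nu_N}(t)/N\ge\Psi_\nu(t)$.

Now take the maximizer in the definition of $b(T_N)$, and select one of its blocks uniformly at random, together with the signs of that block. This couples uniform signs with a vector whose law is within $N^{-1/3}$ of $\nu$. Hence $b(T_N)/N\le B(Y)+o(1)$. Apply (19) to $\nu_N$, divide by $N$, and use Fatou's lemma. □
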